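# Observer Based Path Following for Underactuated Marine Vessels: A Short Proof of the Local Stability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the theorem of Maghenem, Belleter, Paliotta and Pettersen on curved-path following in a constant unknown ocean current. As in their work, the curvature is limited by the sway damping, and the result concerns solutions that keep a margin from the singularities of the parametrisation, the guidance law and the yaw controller. For bounded reference data with bounded derivatives, it is shown that the path-following errors decay exponentially and that the sway velocity and the inputs are bounded, uniformly over bounded sets of initial conditions. The proof rests on a change of variable that removes the yaw rate from the sway equation. It uses no cascade theory, and it does not need the lower bound on the look-ahead distance required in the original theorem.

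## 1 Introduction

This work concerns the stability analysis of line-of-sight guidance for a vessel without sway actuation. The local path parametrisation that we use comes from mobile robotics, see Samson [12]. Moe et al. [10] combined line-of-sight guidance on curved paths with an ocean current observer of the type in Aguiar and Pascoal [1]. However, they did not analyse the sway motion. This was done by Maghenem et al. [7], who proved exponential stability in a tube around the path, with bounded sway velocity and inputs. A curvature bound for bounded sway was also obtained, with a different controller, by Belleter et al. [3].

Most of the proof in [7] is spent on the sway velocity. Forward completeness is shown first. The desired yaw rate is then substituted into the sway equation and estimated term by term, near each of two manifolds. The second estimate requires a lower bound on the look-ahead distance. Barbalat's lemma and theorems on cascades complete the argument. The approach was carried over to a global parametrisation by Belleter et al. [2]. The formation results of Eek et al. [5] and Matouš et al. [9] use the same three preparatory steps, and again bound the look-ahead distance from below.

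This paper proves Theorem 1 of [7], for the same controller, without substituting the desired yaw rate into the sway equation. That equation is $\dot v=Xr+Yv$, and the yaw rate $r$ is the derivative of the heading. Hence, if $\delta$ is the heading relative to the path, the derivative of
$$w=v-X\delta$$
does not contain $r$. The guidance law then enters the estimate of $w$ only through the fact that two arctangents add up to less than $\pi$. One linear differential inequality replaces the three preparatory steps, and the condition on the look-ahead distance disappears.

The tools are classical. Removing an input from the internal dynamics by a change of coordinates is the idea of the normal form, see Byrnes and Isidori [4] and Khalil [6]. Pettersen and Krstić [11] use a related cancellation of $Xr$ to stabilise the pose of a vessel with constant $Y$. For the yaw errors we use the usual cross term to make a Lyapunov function strict; see [8] for strict Lyapunov functions for such skew-symmetric systems. The contribution is the use of $w$ in this closed loop. No result from these references is needed in the proofs.

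Sections 2–4 recall the model, the parametrisation and the control system. Section 5 proves the theorem, Section 6 compares the hypotheses on an example, and Section 7 concludes.

## 2 Vessel Model

Let $p\in\mathbb R^2$ be the position, $\psi\in\mathbb R$ the heading, $r$ the yaw rate, and $u,v$ the surge and sway velocities relative to the water. The model is
$$
\begin{aligned}
\dot p&=\begin{bmatrix}u\cos\psi-v\sin\psi\\ u\sin\psi+v\cos\psi\end{bmatrix}+V,\qquad \dot\psi=r,\\
\dot u&=F_u(v,r)-\tfrac{d_{11}}{m_{11}}u+\tau_u,\\
\dot v&=X(u)r+Y(u)v,\\
\dot r&=F_r(u,v,r)+\tau_r .
\end{aligned}\tag{1}
$$
We use only that $X$ and $Y$ are affine, that $F_u$ and $F_r$ are polynomials, and that $d_{11}/m_{11}\ge0$. The desired surge velocity is $u_d(t)$.

**Assumption 1.** The current $V\in\mathbb R^2$ is constant, and $|V|\le V_{\max}$ with $V_{\max}>0$.

**Assumption 2.** For all $t$, $Y(u_d(t))\le-Y_{\min}<0$ and $|X(u_d(t))|\le X_{\max}$.

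**Assumption 3.** The function $u_d$ is $C^2$, it is bounded together with $\dot u_d$ and $\ddot u_d$, and $u_d(t)>2V_{\max}$ for all $t$.

## 3 Problem definition

Let $P(\theta)$, $\theta\in\mathbb R$, be a smooth path parametrised by arc length. It has tangent angle $\gamma(\theta)$, tangent $T=(\cos\gamma,\sin\gamma)$, normal $N=(-\sin\gamma,\cos\gamma)$ and curvature $\kappa=\gamma'$. We take $|\kappa|\le\kappa_{\max}$ and $\kappa'$ bounded. Subscripts $T$ and $N$ on a vector denote its components in this frame. The goal is to drive to zero the errors
$$x_e=T\cdot(p-P(\theta)),\qquad y_e=N\cdot(p-P(\theta)).$$

*Remark 1.* The bounds on $\kappa'$ and $\ddot u_d$ are implicit in [7], where both quantities enter the feedforward part of $\tau_r$. They serve only to bound $\tau_r$. Our $u,v,u_d,x_e,y_e$ are written $u_r,v_r,u_{rd},x_{b/p},y_{b/p}$ there.

### 3.1 Local parametrisation

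Put $\delta=\psi-\gamma(\theta)$ and $\omega=\kappa\dot\theta$. Then
$$
\begin{aligned}
\dot x_e&=u\cos\delta-v\sin\delta+V_T-(1-\kappa y_e)\dot\theta,\\
\dot y_e&=u\sin\delta+v\cos\delta+V_N-\omega x_e,\\
\dot\delta&=r-\omega .
\end{aligned}\tag{2}
$$
With an estimate $\hat V$ of the current and a gain $k_\delta>0$, the path variable is updated by
$$\dot\theta=\frac{u\cos\delta-v\sin\delta+\hat V_T+k_\delta x_e}{1-\kappa y_e}.\tag{3}$$
As in [7, Lemma 4], the denominator is kept above a constant $\sigma>0$.

**Condition 1.** Along the solution, $1-\kappa(\theta)y_e\ge\sigma$.

This holds in particular in the tube $\kappa_{\max}|y_e|\le1-\sigma$.

## 4 Controller, Observer, and Guidance

This section recalls the control system of [7] in compact notation.

### 4.1 Surge velocity control

With $\tilde u=u-u_d$ and $k_u>0$, let
$$\tau_u=-F_u(v,r)+\dot u_d+\tfrac{d_{11}}{m_{11}}u_d-k_u\tilde u.\tag{4}$$
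This gives $\dot{\tilde u}=-(k_u+d_{11}/m_{11})\tilde u$.

### 4.2 Ocean current estimator

Let $K_1,K_2$ be positive diagonal matrices, and put $\tilde p=p-\hat p$ and $\tilde V=V-\hat V$. The observer is
$$\dot{\hat p}=\begin{bmatrix}u\cos\psi-v\sin\psi\\ u\sin\psi+v\cos\psi\end{bmatrix}+\hat V+K_1\tilde p,\qquad \dot{\hat V}=K_2\tilde p .\tag{5}$$
Its errors form two damped linear oscillators,
$$\dot{\tilde p}=-K_1\tilde p+\tilde V,\qquad \dot{\tilde V}=-K_2\tilde p .\tag{6}$$
The guidance law needs the bound
$$|\hat V_N|\le\rho\,u_d\quad\text{for a constant }\rho\in(\tfrac12,1).\tag{7}$$

This bound is automatic for the initialisation $\hat p(t_0)=p(t_0)$, $\hat V(t_0)=0$ used in [7]. In that case each component of the estimate is $\hat V_i=(1-h_i)V_i$, where $h_i$ is the motion of a damped oscillator released from rest at $1$. Its energy decreases strictly, so $|h_i|<1$ for $t>t_0$, and $h_i\to0$. Hence $0\le1-h_i\le2\rho$ for some $\rho\in(\frac12,1)$ depending only on the gains. It follows that $|\hat V|\le2\rho V_{\max}\le\rho u_d$.

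### 4.3 Guidance

Let $\Delta>0$ be the look-ahead distance and $U=\sqrt{u_d^2+v^2}$. The desired heading is $\psi_d=\gamma-\phi$, where
$$\phi=\beta+\alpha,\qquad \beta=\arctan\frac v{u_d},\qquad \alpha=\arctan\frac{y_e+g}{\Delta},\tag{8}$$
and $g$ solves
$$g=\frac{\hat V_N}{U}L,\qquad L=\sqrt{\Delta^2+(y_e+g)^2}.\tag{9}$$
For $|\hat V_N|<u_d$, the right-hand side of the first equation is a smooth contraction in $g$. Thus $g$ is unique, and $\phi$ is a smooth function of $(u_d,v,y_e,\hat V_N)$. Denote its partial derivatives by $\phi_u,\phi_v,\phi_y,\phi_N$. The heading error is $\tilde\psi=\psi-\psi_d=\delta+\phi$.

For a function $f$ of $(t,p,\psi,u,v,\theta,\hat p,\hat V)$, let $Df$ be its time derivative computed with $\hat V$ in place of $V$. This is the part of $\dot f$ that the controller knows. Since $V$ appears only in $\dot p$,
$$\dot f=Df+\nabla_pf\cdot\tilde V.\tag{10}$$
The chain rule gives $D\tilde\psi=C_r(r-r_d)$, where $C_r=1+X(u)\phi_v$ and
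$$
\begin{aligned}
C_rr_d={}&\omega-\phi_u\dot u_d-\phi_vY(u)v-\phi_N\big(N\cdot K_2\tilde p-\omega\hat V_T\big)\\
&-\phi_y\big(u\sin\delta+v\cos\delta+\hat V_N-\omega x_e\big).
\end{aligned}\tag{11}
$$
This defines the desired yaw rate $r_d$ under the following condition.

**Condition 2.** Along the solution, $|C_r|\ge C_{\min}$ for a constant $C_{\min}>0$.

*Remark 2.* In [7] this condition is displayed as $C_r\ne0$. A positive lower bound is asserted in Remark 3 there and is used in the proof of the theorem. The Appendix shows that exponential stability can fail without such a bound.

With $\tilde r=r-r_d$ and $k_1,k_2>0$, the yaw controller is
$$\tau_r=-F_r(u,v,r)+Dr_d-k_1\tilde r-k_2C_r\tilde\psi .\tag{12}$$

*Remark 3.* Equations (11) and (12) are (36) and (39) of the arXiv version of [7], with misprints corrected. These are the sign of $\kappa\dot\theta$ in (36), a sign and a factor $2$ in the derivatives (33), and the factor $C_r$ missing from the last term of (39). That factor is present in the closed loop (43), to which the theorem of [7] refers, and in [2].

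## 5 Closed-Loop Analysis

The error state is $z=(z_1,z_2)$, with $z_1=(y_e,\tilde\psi,\tilde r)$ and $z_2=(x_e,\tilde p,\tilde V,\tilde u)$. From (8) and (9),
$$u_d\sin\delta+v\cos\delta=U\sin(\tilde\psi-\alpha),\qquad U\sin\alpha=\frac ULy_e+\hat V_N .$$
Hence (2), (3) and (10)–(12) give
$$
\begin{aligned}
\dot x_e&=-k_\delta x_e+\tilde V_T,\\
\dot y_e&=-(U/L)\,y_e+G,\\
\dot{\tilde\psi}&=C_r\tilde r+\phi_y\tilde V_N,\\
\dot{\tilde r}&=-k_1\tilde r-k_2C_r\tilde\psi-\nabla_pr_d\cdot\tilde V,
\end{aligned}\tag{13}
$$
where $G=U[\sin(\tilde\psi-\alpha)+\sin\alpha]+\tilde u\sin\delta+\tilde V_N-\omega x_e$. In particular,
$$|G|\le U|\tilde\psi|+|\tilde u|+|\tilde V|+|\omega||x_e|.\tag{14}$$

Call a solution *admissible* on $[t_0,t_1)$, $t_1\le\infty$, if Conditions 1–2 and (7) hold on that interval. We fix $R>0$ and consider an admissible solution with
$$|z(t_0)|+|v(t_0)|\le R.$$
All estimates are made on $[t_0,t_1)$, so forward completeness is not presupposed.

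The letters $c$ and $\lambda$ denote positive constants that may change from line to line. They depend on $R$ and on the data of Sections 2–4, but not on $t_0$, $t_1$ or the solution. A signal *decays* if its norm is at most $c|z(t_0)|e^{-\lambda(t-t_0)}$.

**Lemma 1.** *The error $z_2$ decays. Consequently, $u$, $\dot u$, $x_e$, $\tilde p$ and $\hat V$ are bounded by $c$, and*
$$|\omega|\le\frac{\kappa_{\max}}\sigma|v|+c.\tag{15}$$

*Proof.* The equation for $\tilde u$ and system (6) are linear, time-invariant and Hurwitz, so $\tilde u$, $\tilde p$ and $\tilde V$ decay. Variation of constants in the first line of (13) shows that $x_e$ decays. The stated bounds follow from Assumptions 1 and 3, and (15) follows from (3) and Condition 1. ∎

The next lemma limits the effect of the sway velocity on the yaw errors.

**Lemma 2 (Yaw errors).** *We have $|r_d|\le c(1+|v|)$. Moreover, there is a quadratic form $W(\tilde\psi,\tilde r)$ with $c^{-1}(\tilde\psi^2+\tilde r^2)\le W\le c(\tilde\psi^2+\tilde r^2)$ such that*
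$$\dot W\le-\lambda W+c(1+v^2)|\tilde V|^2.\tag{16}$$

The proof is in the Appendix. The idea is that $\phi$ has bounded derivatives, so that $r_d$ and $\nabla_pr_d$ grow at most linearly in $v$. The form $W$ is $k_2\tilde\psi^2+\tilde r^2$ plus a small cross term.

We now come to the main step.

**Lemma 3 (Bounded sway).** *If*
$$\mu:=Y_{\min}-\frac{X_{\max}\kappa_{\max}}{\sigma}>0,\tag{17}$$
*then $|v|\le c$.*

*Proof.* Let $w=v-X(u)\delta$. Since $\dot\delta=r-\omega$, the yaw rate cancels:
$$\dot w=Y(u)v+X(u)\omega-X'\dot u\,\delta ,\tag{18}$$
where $X'$ is the constant slope of $X$. By (8), $|\delta|\le|\tilde\psi|+\pi$, and hence $|v-w|\le c(1+|\tilde\psi|)$. Together with (15), this gives
$$w\dot w\le\Big(Y(u)+|X(u)|\frac{\kappa_{\max}}\sigma\Big)w^2+c(1+|\tilde\psi|)|w| .$$
Since $X$ and $Y$ are affine, Assumption 2 bounds the coefficient of $w^2$ by $-\mu+c|\tilde u|$. By Young's inequality, there is a constant $c_1>0$ such that
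$$\frac d{dt}w^2\le(-\mu+c|\tilde u|)w^2+c_1(1+W).$$

Put $S=w^2+(2c_1/\lambda)W$, with $\lambda$ from (16). Then $v^2\le c(1+S)$, and (16) gives
$$\dot S\le-\mu w^2-c_1W+c_1+m(t)(1+S),\qquad m=c\,(|\tilde u|+|\tilde V|^2).$$
By Lemma 1, both $m$ and $\int_{t_0}^{t_1}m$ are at most $c$. Therefore $\dot S\le(-\lambda+m)S+c$, with a new $\lambda$, and
$$S(t)\le\exp\Big(\int_{t_0}^{t_1}m\Big)\Big(S(t_0)+\frac c\lambda\Big)\le c .$$
This bounds $v$. ∎

**Theorem 1.** *Consider the vessel (1) under Assumptions 1–3, a path as in Section 3, the update law (3), the observer (5) and the controllers (4) and (12), with any $\Delta>0$. Suppose that $X_{\max}\kappa_{\max}<\sigma Y_{\min}$.*

*For every $R>0$ there are $c,\lambda>0$ such that every solution with $|z(t_0)|+|v(t_0)|\le R$ satisfies*
$$|z(t)|\le c\,|z(t_0)|\,e^{-\lambda(t-t_0)},\qquad |v|+|r|+|\tau_u|+|\tau_r|\le c\tag{19}$$
*for as long as Conditions 1–2 and (7) hold. If they hold on the whole interval of existence, that interval is $[t_0,\infty)$. In this sense the origin $z=0$ is exponentially stable in the tube, and the vessel follows $P$ with bounded sway velocity and inputs.*

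*Proof.* By Lemma 3 and (15), $v$, $U$ and $\omega$ are bounded. Inequality (16) becomes $\dot W\le-\lambda W+c|\tilde V|^2$, and integration shows that $\tilde\psi$ and $\tilde r$ decay. By (14), so does $G$.

Since $U/L>0$, the second line of (13) gives $|y_e|\le|y_e(t_0)|+\int_{t_0}^{t_1}|G|\le c$. By (7) and (9),
$$L\le\Delta+|y_e|+|g|\le\Delta+|y_e|+\rho L,$$
so $L\le c$. Hence $U/L\ge2V_{\max}/c$, and variation of constants shows that $y_e$ decays. With Lemma 1, this proves the first estimate in (19).

By Lemma 2, $r=r_d+\tilde r$ is bounded, and hence so is $\tau_u$. By (11), $r_d$ is a function of
$$q=(x_e,y_e,\delta,u,v,u_d,\dot u_d,\kappa,N,\tilde p,\hat V),$$
and it is smooth where $1-\kappa y_e>0$, $|\hat V_N|<u_d$ and $C_r\ne0$. Admissibility and the bounds just obtained confine $q$ to a fixed compact subset of this domain. The vector $Dq$ is bounded because $q$, $r$, $\dot\theta$, $\kappa'$ and $\ddot u_d$ are. Thus $C_r$, $Dr_d$ and $\tau_r$ are bounded.

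Finally, suppose that the solution is admissible on its maximal interval $[t_0,t_1)$ and that $t_1<\infty$. All states of (1), (3) and (5) have bounded derivatives, so they converge as $t\to t_1$. The limit satisfies Conditions 1–2 and (7), so the vector field is regular there. The solution therefore continues beyond $t_1$, a contradiction. ∎

*Remark 4.* Theorem 1 contains the theorem of [7]. There, (7) is supplied by the initialisation of the observer, and Lemma 4 assumes Condition 1, inequality (17), and in addition $\Delta>4X_{\max}/\mu$. The last inequality has not been used here.

*Remark 5.* Near the origin, admissibility need not be assumed along the solution. Let $\sigma<1$, and suppose that $|C_r|\ge C_{\min}$ at all states with small $|z|$. Then Conditions 1–2 and (7) hold on some set $|z|\le\varepsilon$. By (19), a solution with $|z(t_0)|+|v(t_0)|\le R$ and $c|z(t_0)|<\varepsilon$ cannot reach the boundary of that set. It is therefore admissible for all time.

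## 6 Case Study

We compare the hypotheses on the example of [7], a circle of radius $400$ m and a vessel with $Y_{\min}/X_{\max}\approx0.1333$. The original theorem requires
$$\Delta>\frac{4}{0.1333-0.0025/\sigma}.$$
This excludes look-ahead distances below about $30.6$ m, however thin the tube. For the value $\Delta=40$ m chosen in [7], it allows a tube of radius about $370$ m.

In Theorem 1 the corresponding requirement is (17) alone. It allows any tube of radius less than
$$\frac1{\kappa_{\max}}-\frac{X_{\max}}{Y_{\min}}\approx392.5\text{ m},$$
for every $\Delta>0$. Both results apply to solutions that remain in the tube and satisfy Condition 2.

## 7 Conclusion

The local path-following theorem of [7] has been proved by elementary differential inequalities. In the variable $v-X(u)\delta$, the sway motion is driven by the turning rate of the path frame instead of the yaw rate of the vessel. The curvature condition then says directly that the damping dominates this forcing. The remaining coupling with the yaw errors has an integrable coefficient and does not affect boundedness. The restriction to the tube and the condition on $C_r$ remain, while the condition on the look-ahead distance is removed.

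## Appendix

### Proof of Lemma 2

*The derivatives of $\phi$ are bounded.* Let $\alpha_0=\arctan(y_e/\Delta)$. Since $\cos\alpha=\Delta/L$, equation (9) gives
$$\sin(\alpha-\alpha_0)=\cos\alpha\cos\alpha_0\,\frac g\Delta=\frac{\hat V_N}U\cos\alpha_0 .$$
The vectors $(\Delta,y_e+g)$ and $(\Delta,y_e)$ have inner product at least $L^2-|g|L>0$, so $|\alpha-\alpha_0|<\pi/2$. Hence
$$\phi=\arctan\frac v{u_d}+\arctan\frac{y_e}\Delta+\arcsin\frac{\hat V_N\,\Delta}{\sqrt{u_d^2+v^2}\,\sqrt{\Delta^2+y_e^2}} .$$
This expression is built from the bounded quantity $\hat V_N$ and from the polar angles and reciprocal lengths of $(u_d,v)$ and $(\Delta,y_e)$. Both vectors stay away from the origin. Their reciprocal lengths, and all derivatives of the angles and reciprocal lengths, are homogeneous of negative degree and hence bounded. By (7), the argument of the arcsine lies in $[-\rho,\rho]$. Thus the first and second partial derivatives of $\phi$ are bounded, uniformly in $v$ and $y_e$. In particular, $|C_r|\le c$.

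*Linear growth.* By (3) and (11), $r_d=A_0+A_1v$. Here $A_0$ and $A_1$ are polynomials in
$$C_r^{-1},\quad(1-\kappa y_e)^{-1},\quad\phi_u,\ \phi_v,\ \phi_y,\ \phi_N,\quad x_e,\quad\tilde p,$$
whose coefficients are bounded and do not depend on $p$. Each listed quantity is bounded and has a bounded gradient in $p$. This follows from Conditions 1–2, Lemma 1 and the preceding paragraph, because $\nabla_px_e=T$, $\nabla_py_e=N$ and $\nabla_p\tilde p=I$. The product rule gives
$$|r_d|+|\nabla_pr_d|\le c(1+|v|).$$

*The form $W$.* By continuity, $C_r$ has a constant sign $s$. Let
$$W=k_2\tilde\psi^2+2\epsilon s\,\tilde\psi\tilde r+\tilde r^2,$$
where the constant $\epsilon>0$ is so small that $\epsilon^2<k_2$, $\epsilon|C_r|\le k_1/2$ and $\epsilon k_1<k_2C_{\min}$. Then $W$ is positive definite. The terms of (13) without $\tilde V$ contribute to $\dot W$ the amount
$$
-2(k_1-\epsilon|C_r|)\tilde r^2-2\epsilon sk_1\tilde\psi\tilde r-2\epsilon k_2|C_r|\tilde\psi^2
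\le-\frac{k_1}2\tilde r^2-2\epsilon(k_2C_{\min}-\epsilon k_1)\tilde\psi^2 .
$$
The terms with $\tilde V$ contribute at most $c\sqrt W(1+|v|)|\tilde V|$. Young's inequality gives (16). ∎

### Why Condition 2 needs a margin

This example supports Remark 2 and is not used in the proof of Theorem 1. Take a straight path, $V=0$, $V_{\max}=\frac14$, $X\equiv-1$, $k_2=1$ and $u_d=1+\frac14e^{-t}$. Start at $t=0$ with $\tilde\psi=\varepsilon>0$, and with $v$ and all other errors zero. Then $z_2\equiv0$ and
$$0<C_r=1-\frac{u_d}{u_d^2+v^2}\le\tfrac14e^{-t}+v^2 ,$$
so $C_r$ never vanishes.

Suppose that the origin were exponentially stable. For all small $\varepsilon$, the signal $\xi=\tilde\psi-\alpha$ would satisfy $|\xi|\le b:=c\varepsilon e^{-\lambda t}$, and we may take $2\lambda<Y_{\min}$. By (18), $\dot w=Yv$, and $w(0)=\xi(0)$. The quantity $w-\xi=v-\arctan(v/u_d)$ has the sign of $v$, and its modulus lies between $|v|-\arctan|v|$ and $|v|$.

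If $|w|=2b$, then $v$ has the sign of $w$ and $|v|\ge b$, so $\frac d{dt}|w|\le-Y_{\min}b<2\dot b$. Hence $|w|\le2b$ for all time, and $|v|-\arctan|v|\le3b$. It follows that $v^2=O(b^{2/3})$, so $\int_0^\infty C_r\le\frac12$ for small $\varepsilon$.

Since $\tilde\psi^2+\tilde r^2$ is nonincreasing, $|\tilde r|\le\varepsilon$. The equation $\dot{\tilde\psi}=C_r\tilde r$ then gives $\tilde\psi\ge\varepsilon/2$ for all time, a contradiction.
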